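# Aggregation of Similarity Degrees in Qualified Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

*Similarity-based Qualified Logic Programming* (briefly, SQLP) attaches attenuation values to Horn clauses and lets similar symbols replace each other. Over the domain $\mathcal W$ of costs, an inference step can only take the worst of several costs and add a constant. Other fuzzy languages offer sums, means and arbitrary monotone connectives. We ask which functions of the similarity degrees a ground SQLP program can compute, and with how many clauses.

For $k$ degrees given as $m$-bit integers, a function is computable up to an additive constant exactly when it is monotone and nonexpansive. Our main result is that, for fixed $k$, such a function needs only $O(s\,m^{2k})$ clauses whenever it has an unrestricted Boolean circuit of size $s$. As a consequence, ground fuzzy programs over $m$-bit values, with efficiently computable monotone connectives of bounded arity, translate into SQLP at polynomial cost and up to an affine change of scale, provided that they are nonrecursive or that their connectives never improve on an argument. We also show that the cost cannot be polynomial in $k$, and that programs over $\mathcal W\times\mathcal W$ admit no such translation.

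## 1. Introduction

Quantitative reasoning in *Logic Programming* goes back at least to van Emden [VE86]. In his language, the certainty of the head of a clause is the least certainty in the body, multiplied by a fixed attenuation factor. Later proposals give the programmer more freedom. Generalized annotated programs [KS92] allow functions in annotations, and multi-adjoint programs [MOV04] allow arbitrary monotone aggregation operators in rule bodies.

*Qualified Logic Programming* [RR08] keeps van Emden's clauses and generalizes their values to the elements of a qualification domain $\mathcal D$. Caballero, Rodríguez-Artalejo and Romero-Díaz [CRR08] combined it with Sessa's similarity-based reasoning [Ses02], obtaining the scheme $SQLP(\mathcal R,\mathcal D)$. They proved that the similarity relation $\mathcal R$ can be compiled away, each similarity degree $w$ becoming a body atom $pay_w$. Over the domain $\mathcal W$, they read $\mathcal R(a,b)$ as the cost of using $a$ in place of $b$.

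A clause with two such atoms is charged only the larger of the two costs. One may prefer to charge their total, or some other function of them. This paper asks *which ways of aggregating similarity degrees can be programmed within the scheme, and at what size*. One would expect few of them to have short programs, since a clause cannot add two qualifications, subtract them, or branch on a comparison. Indeed, [CRR14] describes qualified programs as a specialized class of annotated programs, and attributes their more efficient goal solving to that restriction.

The results are as follows. All programs are ground, and they may depend on the precision $m$.

1. A function of $k$ integer degrees of $m$ bits is the cost of a goal, up to an additive constant, if and only if it is monotone and nonexpansive. For fixed $k$, a Boolean circuit of size $s$ for the function, with negations allowed, yields a program with $O(s\,m^{2k})$ clauses. Program size and Boolean circuit size are therefore polynomially related, up to factors polynomial in $m$ (Theorem 1).
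2. Nonexpansiveness can be dropped if costs may be rescaled. Polynomially many rounds of a fuzzy program over $m$-bit values, with efficiently computable monotone connectives of bounded arity, are simulated by a program over $\mathcal W$ of polynomial size. The number of similarity degrees is unrestricted here (Theorem 2).
3. The cost in the first result cannot be polynomial in $k$, and the second does not extend from linearly ordered values to $\mathcal W\times\mathcal W$ (Proposition 2). Both limits are derived from known circuit lower bounds.

It is classical that monotone nonexpansive functions can be written with minima, maxima and additive constants [RS01, Gun03], but that representation has a term for each of the $2^{km}$ arguments. The contribution here is the polynomial bound. The closest efficient simulation that we know is due to Hrubeš and Pudlák [HP18]. They reduce monotone real gates of bounded fan-in to binary addition and arbitrary monotone unary gates. For efficiently computable gates on integers, Theorem 2 eliminates both of these primitives. Subsection 4.4 gives further comparisons.

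Section 2 recalls the semantics and relates programs to networks of minima and maxima. Section 3 develops three programming techniques. Section 4 proves the results, discusses related approaches and gives an example. Section 5 concludes.

## 2. Similarity Degrees as Program Inputs

We write $[N]=\{0,\dots,N-1\}$ and $\mathbf 1=(1,\dots,1)$. Constants hidden by $O_k(\cdot)$ depend only on $k$. Boolean circuits have gates $\wedge,\vee,\neg$ and constants. Their size counts inputs and gates.

### 2.1 Ground Programs

We recall what is needed from [CRR08]. The qualification domain $\mathcal W$ has carrier $[0,\infty]$, with smaller numbers regarded as better. Its greatest lower bound is $\max$ and its attenuation operation is $+$. The map $d\mapsto 2^{-d}$ is an isomorphism onto van Emden's domain $\mathcal U$. Everything below therefore applies to $\mathcal U$, with certainties represented by their logarithms.

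A $\mathcal W$-valued *similarity relation* is a symmetric map $\mathcal R$ from pairs of symbols to $[0,\infty]$ such that $\mathcal R(a,a)=0$ and $\mathcal R(a,c)\le\max\{\mathcal R(a,b),\mathcal R(b,c)\}$. Symbols of different kind or arity have degree $\infty$. The degree of two ground atoms is the maximum over corresponding positions, and is $\infty$ if their shapes differ.

A *ground program* $\mathcal P$ is a finite set of variable-free clauses $H\xleftarrow{w}B_1,\dots,B_t$ with $0\le w<\infty$. For such a clause, the inference rule of [CRR08] is

$$
\frac{B_1\sharp d_1\quad\cdots\quad B_t\sharp d_t}{A\sharp d}
\qquad\text{if}\quad w+\max\{\mathcal R(H,A),d_1,\dots,d_t\}\le d<\infty .
$$

The *cost* of $A$ is the least $d$ such that $A\sharp d$ is derivable, or $\infty$ if there is none. If an atom occurs twice on a branch of a proof, the larger subproof can be replaced by the smaller one without raising the cost. Hence the least value exists.

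Fix distinct constants $a_1,b_1,\dots,a_k,b_k$. For $x\in[0,\infty]^k$, let $\mathcal R_x$ be the similarity relation with $\mathcal R_x(a_i,b_i)=x_i$ in which all other pairs of distinct symbols have degree $\infty$.

**Definition 1.** Let $F:[N]^k\to\mathbb Z$.

1. A ground program *realizes* $F$ if there is a real constant $C$ such that, for every $x\in[N]^k$, the atom $goal$ has cost $F(x)+C$ under $\mathcal R_x$.
2. $F$ is *subtopical* if, for all $x,y$,

$$
F(x)-F(y)\le\max\{0,\;x_1-y_1,\;\dots,\;x_k-y_k\}. \tag{1}
$$

The constant $C$ does not affect goal solving, since it can be added to the threshold of the goal. Condition (1) says that $F$ is monotone and nonexpansive in the maximum norm. After subtracting $F(0)$, a subtopical function takes its values in $[N]$.

We extend a subtopical $F$ to $\mathbb Z^k$ by moving each argument to the nearest element of $[N]$. The extension still satisfies (1).

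### 2.2 Networks

**Definition 2.** A *network* is an acyclic circuit with real inputs $x_0,\dots,x_k$ and gates of the forms $\min(u+\alpha,v+\beta)$ and $\max(u+\alpha,v+\beta)$, where $\alpha,\beta$ are real constants of either sign. Inputs and gates are called *wires*.

Every wire $g$ is a monotone function of the inputs, and it is *homogeneous*: adding $t$ to all inputs adds $t$ to $g$. We normally set $x_0=0$, which makes constants available. A shift $u+\alpha$ is a gate with two equal arguments.

**Lemma 1.**

1. For each network $\mathcal N$ with $n$ gates there are a constant $C$ and a nonrecursive ground program with $O(n+k)$ clauses, each with at most two body atoms, in which $goal$ has cost $\mathcal N(0,x)+C$ under $\mathcal R_x$.
2. For a ground program with $n$ symbols, the cost of $goal$ under $\mathcal R_x$ is either identically $\infty$ or equal to $\mathcal N(0,x)$ for a network with $O(n^3)$ gates.

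*Proof.* 1. The facts $zero\xleftarrow{0}$ and $in_i(a_i)\xleftarrow{0}$ give the atoms $zero$ and $in_i(b_i)$ the costs $0$ and $x_i$. Number the gates $1,\dots,n$ in topological order, and give the inputs the number $0$. Let the integer $D$ bound the absolute values of all constants, and add $tD$ to the value of gate $t$. A constant $\alpha$ on an edge from $t'$ to $t$ becomes $\alpha+(t-t')D\ge0$.

Now use one nullary predicate per gate. A minimum gate becomes the clauses $g\xleftarrow{\alpha}u$ and $g\xleftarrow{\beta}v$. A maximum gate becomes $g'\xleftarrow{\alpha}u$, $g''\xleftarrow{\beta}v$ and $g\xleftarrow{0}g',g''$.

2. Let $A$ range over $goal$ and the body atoms. Put $v_0(A)=\infty$ and

$$
v_{j+1}(A)=\min_{H\xleftarrow{w}B_1,\dots,B_t}\bigl(w+\max\{\mathcal R_x(H,A),v_j(B_1),\dots,v_j(B_t)\}\bigr). \tag{2}
$$

Since no atom need repeat on a branch, the cost is $v_{n+1}(goal)$. Each $\mathcal R_x(H,A)$ is identically $\infty$ or is the maximum of $0$ and some of the $x_i$. After deleting the terms that are identically $\infty$, a round of (2) takes $O(n^2)$ gates. ∎

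The program in item 1 works equally well for any similarity relation among constants, with $x_i=\mathcal R(a_i,b_i)$, even if the pairs overlap. Under the transformation of [CRR08], its inputs become the atoms $pay_{x_i}$.

## 3. Computing with Qualifications

### 3.1 Folding

A *fold by $a$* is the pair of gates

$$
(u,v)\longmapsto\bigl(\max(u,v)-a,\ \min(u,v)+a\bigr).
$$

If $(u,v)=(r+z,\,r-z)$, the result is $(r+z',\,r-z')$ with $z'=|z|-a$. Thus a fold applies a nonmonotone map to the difference of two wires and preserves their mean.

**Lemma 2.** If $(u-v)/2$ is a multiple of $\delta$ of absolute value at most $2^n\delta$, then a fixed sequence of $n+2$ folds computes $(u+v)/2$ exactly.

*Proof.* Put $z=(u-v)/2$. Folding by $2^{n-1}\delta,\dots,2\delta,\delta$ keeps $z$ a multiple of $\delta$ and halves the bound on $|z|$ each time. This leaves $z\in\{-\delta,0,\delta\}$. A fold by $\delta/2$ gives $z=\pm\delta/2$, and a second one gives $z=0$. Both wires now carry the mean. ∎

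### 3.2 Signals

Truth values will be represented relative to an interval, which may move with the inputs of the network.

**Definition 3.** Let $I$ be a closed bounded interval of positive length. A pair of wires $(\sigma,\bar\sigma)$ *signals* $1$ over $I$ if $\sigma\ge\max I$ and $\bar\sigma\le\min I$. It signals $0$ if $(\bar\sigma,\sigma)$ signals $1$.

Whenever we use signals over $I$, a signal for the constant $1$ is assumed to be among them.

**Lemma 3.** The following operations are performed by networks that do not depend on $I$.

1. *Logic.* Given signals for the inputs of a Boolean circuit of size $s$, compute signals for its outputs with $O(s)$ gates.
2. *Selection.* Given wires $w_1,\dots,w_n$ and $n$ signals of which exactly the $i$-th is $1$, compute $w_i$ with $O(n)$ gates, provided that $w_i\in I$. The other wires may have any values.
3. *Variable shift.* Given a wire $w$ and signals for the sign and the $b$ binary digits of an integer $\alpha/\eta$, where $\eta>0$ is fixed, compute $w+\alpha$ with $O(b)$ gates, provided that $w,\,w+\alpha\in I$.

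*Proof.* 1. Negation exchanges the two wires. Conjunction is $(\min(\sigma_1,\sigma_2),\max(\bar\sigma_1,\bar\sigma_2))$, and disjunction is dual.

2. In $\max_t\min(w_t,\sigma_t)$, the $i$-th term is $w_i$ and all others are at most $\min I$.

3. For each digit position $t$, select among $w'$, $w'+2^t\eta$ and $w'-2^t\eta$, where $w'$ is the value obtained so far. The selected values lie between $w$ and $w+\alpha$, and hence in $I$. ∎

**Definition 4.** A *programmable network* is a network together with a Boolean circuit, its *controller*, which computes the constants of the network from a parameter string $p$. We write $\mathcal N_p$ for the resulting network. The *size* is the number of network gates plus the size of the controller.

The next lemma allows the parameter to be supplied by signals.

**Lemma 4.** Let $\mathcal N$ be a programmable network of size $S$. Suppose that its constants, and a number $W>0$, are multiples of $\eta$ of absolute value at most $2^b\eta$, where $b\ge1$. There is an ordinary network with $O(S(b+\log S))$ gates that computes $\mathcal N_p(u)$ from $u$ and from signals for $p$ over $I$, whenever

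- some interval $J$ of length $W$ contains $\mathcal N_p(u)$ and all entries of $u$, and
- $I$ contains all points within distance $W$ of $J$.

Its constants are multiples of $\eta$ of absolute value at most $W$.

*Proof.* For a wire $g$ of $\mathcal N_p$, let $g^0$ be its value on the all-zero input, and put $\tilde g=g-g^0$. Monotonicity and homogeneity give $\min u\le\tilde g(u)\le\max u$, so $\tilde g(u)\in J$.

If $g=\min(g_1+\alpha_1,g_2+\alpha_2)$, then

$$
\tilde g=\min(\tilde g_1+\tilde\alpha_1,\ \tilde g_2+\tilde\alpha_2),\qquad \tilde\alpha_i=\alpha_i+g_i^0-g^0 .
$$

Both $\tilde\alpha_i$ are nonnegative and one of them is zero. Since $|\tilde g_1(u)-\tilde g_2(u)|\le W$, replacing each $\tilde\alpha_i$ by $\min(\tilde\alpha_i,W)$ does not change $\tilde g(u)$. Maximum gates are treated dually. For the output gate $g$, both $g(u)$ and $\tilde g(u)$ lie in $J$, so $|g^0|\le W$.

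The integers $g^0/\eta$ have $O(b+\log S)$ bits. A Boolean circuit of size $O(S(b+\log S))$ therefore computes them, and the truncated constants, from $p$. Run it on the signals. Then compute the wires $\tilde g$ in order by variable shifts, and finally add $g^0$ to the output. Every shift starts in $J$ and has absolute value at most $W$, so Lemma 3 applies. ∎

### 3.3 Cutting

The signals that we shall construct are reliable only on widely separated cells. Values computed on adjacent cells must be joined by other means. The next lemma does this with restrictions of the function itself.

Let $F$ be subtopical and $\theta\in\mathbb Z^k$. For $1\le l\le k$, put $t_l=x_l-\theta_l$ and define

$$
S_l^0(x)=F(x_1,\dots,x_{l-1},\theta_l,x_{l+1},\dots,x_k),\qquad
S_l^1(x)=t_l+F(x-t_l\mathbf 1).
$$

Both expressions evaluate $F$ only at points whose $l$-th coordinate is $\theta_l$.

**Lemma 5.** Fix $x$, and let $e^*\in\{0,1\}^k$ have $e^*_l=1$ exactly when $x_l\ge\theta_l$. If $(H_e)_{e\in\{0,1\}^k}$ are real numbers with $H_{e^*}=F(x)$, then

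$$
F(x)=\max_{e\in\{0,1\}^k}\min\{H_e,\ S_1^{e_1}(x),\dots,S_k^{e_k}(x)\}. \tag{3}
$$

*Proof.* By (1), we have $S_l^0(x)\le F(x)\le S_l^1(x)$ when $t_l\ge0$, and $S_l^1(x)\le F(x)\le S_l^0(x)$ when $t_l<0$. So the term for $e^*$ equals $F(x)$. Any other $e$ differs from $e^*$ at some $l$, and its term is at most $S_l^{e_l}(x)\le F(x)$. ∎

## 4. Reducing Aggregations to Qualifications

### 4.1 A Program Construction

Applying (3) recursively would take one subnetwork for each dyadic cell of $[N]^k$. Instead, we colour the cells of each size with $O_k(1)$ colours and let all cells of one colour share a subnetwork. Signals tell that subnetwork which cell it is working on. The functions $S_l^0,S_l^1$ come from an induction on $k$, with the cell as a parameter.

**Proposition 1.** For every $k\ge0$ there is a power of two $\eta_k\le1$ with the following property. Let $N=2^m$ with $m\ge1$, and let $(F_p)_{p\in\Pi}$ be subtopical functions $[N]^k\to[N]$, indexed by a set $\Pi$ of bit strings of equal length. Suppose that a Boolean circuit of size at most $s$, where $s\ge m$, computes $F_p(x)$ from $p$ and $x$. Put $\mu=m+\log_2s$.

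Then there is a programmable network of size $O_k(s\mu^{2k})$ with $\mathcal N_p(0,x)=F_p(x)$ for all $p\in\Pi$ and $x\in[N]^k$. Its constants are multiples of $\eta_k$ of absolute value $O_k(N)$.

*Proof.* We use induction on $k$. For $k=0$, the single gate $x_0+F_p$ suffices. Let $k\ge1$, write $F$ for $F_p$, and put

$$
\varepsilon=2^{-\lceil\log_2(k+1)\rceil},\qquad M=32/\varepsilon,\qquad r=\varepsilon(x_1+\dots+x_k).
$$

Each of $r$ and $r\pm\varepsilon x_i$ is the mean of a list of $1/\varepsilon$ entries taken from $x_0=0,x_1,\dots,x_k$. Binary trees of the networks of Lemma 2 compute all of them with $O_k(m)$ gates.

We build one *stage* for each level $j\in\{0,\dots,m\}$ and each colour $\tau\in[M]^k$. At level $j$ we use the notation

$$
L=2^j,\qquad c=L\lfloor x/L\rfloor,\qquad o=\varepsilon(c_1+\dots+c_k),\qquad I=[r-8L,\ r+8L].
$$

Thus $c$ is the corner of the cell of side $L$ that contains $x$, and $o\le r<o+L$. The stage $(j,\tau)$ is *active* on $x$ if $c/L\equiv\tau\pmod M$. Exactly one stage of each level is active. When it is active, a stage must provide:

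- **(a)** signals over $I$ for the bits of $p$ and of $c$;
- **(b)** wires $y_0=o$ and $y_i=o+x_i-c_i$ for $1\le i\le k$;
- **(c)** a wire $f=o+F(x)-F(c)$.

Nothing is required of an inactive stage. The values in (b) and (c) lie in $[o,o+L)\subseteq I$. We build (a) for all stages, then (b) by decreasing level, and then (c) by increasing level.

*Construction of (a).* The wires $r\pm8L$ signal the constants. With signs chosen by the controller, they signal the bits of $p$. To obtain $c_i$, consider

$$
\xi=x_i-\tau_iL+ML/2 .
$$

In an active stage, $c_i=(Mq+\tau_i)L$ for an integer $q\ge0$, so

$$
\xi=qML+ML/2+(x_i-c_i).
$$

Hence $0\le\xi<2^n$, where $2^n=MN$. The binary digits of $\xi$ of weight at least $ML$ spell $q$. Moreover, $\xi$ has distance at least $(M/2-1)L$ from every multiple of $ML$.

Put $z_n=\xi-2^n$, and $z_\nu=|z_{\nu+1}|-2^\nu$ for $ML\le2^\nu<2^n$. The pair $r\pm\varepsilon z_n$ is obtained from $r\pm\varepsilon x_i$ by fixed shifts. Each later pair $r\pm\varepsilon z_\nu$ takes one fold. Downward induction on $\nu<n$ gives

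$$
z_\nu=\pm\bigl((\xi\bmod 2^{\nu+1})-2^\nu\bigr),
$$

with sign $+$ exactly when digit $\nu+1$ of $\xi$ is $1$. In particular $z_\nu\equiv\pm\xi\pmod{ML}$, so $\varepsilon|z_\nu|\ge\varepsilon(M/2-1)L\ge8L$. Also, $z_\nu>0$ exactly when digits $\nu$ and $\nu+1$ of $\xi$ agree.

Thus $(r+\varepsilon z_\nu,\,r-\varepsilon z_\nu)$ signals over $I$ whether these two digits agree. Since digit $n$ is $0$, a Boolean circuit of size $O_k(m)$ recovers $q$, and hence $c_i$. We run it by Lemma 3.

*Construction of (b).* At level $m$ we have $c=0$, and we take $y_i=x_i$ for $0\le i\le k$.

At a level $j<m$, let $e=\tau\bmod2$, $e_0=0$ and $|e|=e_1+\dots+e_k$. If the stage is active, the corner at level $j+1$ is $c-Le$. The wires $y_i'$ of the active stage at that level therefore satisfy

$$
y_i=y_i'+\varepsilon L|e|-Le_i\qquad(0\le i\le k).
$$

Apply these fixed shifts to the wires of every stage of level $j+1$. The colour of the active one can be computed from $c$, so the signals (a) of the present stage can select it. The selected value lies in $I$, as Lemma 3 requires.

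*Construction of (c).* At level $0$ we have $c=x$, and we take $f=y_0$.

Let $j\ge1$, $h=L/2$ and $\theta=c+h\mathbf 1$, and suppose that the stage is active. We evaluate (3) with $o-F(c)$ added to every argument, which yields $f$.

First we supply the arguments $H_e$. For $e\in\{0,1\}^k$, let $f_e$ be the wire (c) of the stage $(j-1,\,(2\tau+e)\bmod M)$. Subtract the constant $\varepsilon h|e|$ from it. Then apply a variable shift by $F(c+he)-F(c)\in[0,h]$, whose digits are computed from the signals (a).

For the vector $e^*$ of Lemma 5, the lower stage is active and has corner $c+he^*$. The variable shift then leads from $o+F(x)-F(c+he^*)$ to $o+F(x)-F(c)$, and both values lie in $I$. For the other vectors $e$, Lemma 5 permits any result.

Next we supply $S_l^0$ and $S_l^1$. For $z=(z_i)_{i\ne l}\in[4h]^{k-1}$, define $\hat z\in\mathbb Z^k$ by $\hat z_l=h$ and $\hat z_i=z_i-h$ for $i\neq l$. Put

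$$
G_{p,c}(z)=h+F(c+\hat z)-F(c).
$$

The entries of $\hat z$ lie in $[-h,3h-1]$. By (1), $G_{p,c}$ is a subtopical function $[4h]^{k-1}\to[4h]$. A Boolean circuit of size $O_k(s)$ computes it from $p$, $c$ and $z$. The induction hypothesis, with parameter $(p,c)$, gives a programmable network $\mathcal G$ of size $O_k(s\mu^{2k-2})$. By homogeneity,

$$
\mathcal G_{p,c}\bigl(u_0,(y_i)_{i\ne0,l}\bigr)=u_0+G_{p,c}\bigl((y_i-u_0)_{i\ne0,l}\bigr)
$$

whenever the differences $y_i-u_0$ belong to $[4h]$. We make two choices of $u_0$.

- For $u_0=y_0-h$, the differences are $x_i-c_i+h\in[4h]$. The point $c+\hat z$ is $x$ with its $l$-th coordinate replaced by $\theta_l$. The output is $o-F(c)+S_l^0(x)$.
- For $u_0=y_l-2h=o+t_l-h$, the differences are $x_i-c_i-t_l+h$. They belong to $[4h]$ because $-h\le t_l<h$. The point $c+\hat z$ is $x-t_l\mathbf 1$. The output is $o-F(c)+S_l^1(x)$.

In both cases $u_0\in[o-L,o]$. The inputs and the output therefore lie in $J=[o-L,\,o+2L]$, which has length $W=3L$. The points within distance $W$ of $J$ form the interval $[o-4L,\,o+5L]\subseteq I$. So Lemma 4 evaluates both outputs from the wires (b) and the signals (a), with $O_k(s\mu^{2k-1})$ gates. A further $O_k(1)$ gates evaluate (3).

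*Output and size.* The stage $(m,0)$ is always active, and its wire $f$ equals $F(x)-F(0)$. A last gate adds $F(0)$, which the controller computes.

There are $(m+1)M^k=O_k(m)$ stages, each with $O_k(s\mu^{2k-1})$ gates. The controller has size $O(s)$. Every constant used has absolute value $O_k(N)$ and is a multiple of $\eta_k=\min(\eta_{k-1},\varepsilon/2)$. ∎

We can now answer the question of the introduction.

**Theorem 1.** Fix $k\ge1$. Let $N=2^m$ with $m\ge1$, and let $F:[N]^k\to[N]$.

1. Some ground program over $\mathcal W$ realizes $F$ if and only if $F$ is subtopical.
2. If $F$ is subtopical and has a Boolean circuit of size $s$, then a nonrecursive ground program with $O_k(s\,m^{2k})$ clauses realizes it. Its clauses have at most two body atoms, and its attenuation values are dyadic rationals of $O_k(m)$ bits. It can be constructed from the circuit in polynomial time.
3. If a ground program with dyadic attenuation values and total bit length $n$ realizes $F$, then $F$ has a Boolean circuit of size polynomial in $n$ and $m$.

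*Proof.* Suppose that $F$ is realized. By Lemma 1, $F(x)+C=\mathcal N(0,x)$ for a network $\mathcal N$. If $D$ is the right-hand side of (1), then $(0,x)\le(0,y)+D\mathbf 1$. Monotonicity and homogeneity give (1). Evaluating the same network in binary arithmetic proves item 3.

For item 2, we may assume $\log s=O_k(m)$, since otherwise a truth table gives a smaller circuit. Apply Proposition 1 with the empty parameter, and then Lemma 1. Both constructions are explicit and take polynomial time for fixed $k$. Since every $F$ has some circuit, this also completes item 1. ∎

There is a version for real similarity degrees.

**Corollary 1.** Let $\Phi:[0,1]^k\to\mathbb R$ satisfy (1), and suppose that it can be evaluated at dyadic points in time polynomial in the input length and the number of digits requested. For every $m$, there is a ground program of size polynomial in $m$ in which the cost of $goal$ is $\Phi(x)+C+O(2^{-m})$, uniformly on $[0,1]^k$.

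*Proof.* Assume $\Phi(0)=0$, put $N=2^m$, and define on $[N]^k$

$$
\Psi(x)=(N-1)\,\Phi(x/N)+\frac{x_1+\dots+x_k}{(k+1)N}.
$$

For $x\ne y$, the mean of the $k+1$ integers $0,x_1-y_1,\dots,x_k-y_k$ is at least $1/(k+1)$ below their maximum. Hence $\Psi$ satisfies (1) with slack $1/((k+1)N)$.

Evaluate $\Psi$ with error at most half this slack, round down, and subtract the value obtained at $0$. The right-hand side of (1) is an integer, so the resulting function $F$ is subtopical. Also $F(x)=N\Phi(x/N)+O(1)$. Take the network of Proposition 1 for $F$ and divide its constants by $N$. It approximates $\Phi$ within $O(1/N)$ on the grid. Both functions are nonexpansive, so the same holds on $[0,1]^k$. Apply Lemma 1. ∎

### 4.2 Arbitrary Connectives

We next allow any number of similarity degrees and any monotone connectives. Values are still read as costs, with $N-1$ as the worst one.

**Definition 5.** A *generalized program* of arity $k$ over $[N]$, where $N=2^m$, has inputs $x_1,\dots,x_n\in[N]$ and finitely many rules $A\leftarrow\varphi(Z_1,\dots,Z_k)$. Here $A$ is a ground atom, each $Z_i$ is a ground atom or an input, and $\varphi:[N]^k\to[N]$ is a monotone map given by a Boolean circuit. The circuits count towards the size of the program.

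Put $v_t(x_i)=x_i$ and $v_0(A)=N-1$. Let $v_{t+1}(A)$ be the minimum of $N-1$ and the values $\varphi(v_t(Z_1),\dots,v_t(Z_k))$ over the rules for $A$. The *value* of $A$ is the limit of this nonincreasing sequence. The program is *attenuating* if every connective satisfies $\varphi(a)\ge\max_i a_i$.

**Theorem 2.** Fix $k\ge1$. Given a generalized program $\mathcal Q$ of arity $k$, an atom $A$ and a number $T$, one can construct a nonrecursive ground program over $\mathcal W$ in which $goal$ has cost

$$
C+N^{-T}\,v_T(A)
$$

under $\mathcal R_x$, for all $x\in[N]^n$. The construction takes time polynomial in $T$ and the size of $\mathcal Q$. If $\mathcal Q$ is nonrecursive or attenuating, and $T$ is its number of atoms, then $v_T(A)$ is the value of $A$.

*Proof.* For a connective $\varphi$, define on $[N^2]^k$

$$
F_\varphi(z)=\max_{a\in[N]^k}\bigl(\varphi(a)+\min\{0,\ z_1-Na_1,\dots,z_k-Na_k\}\bigr).
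$$

This is a maximum of subtopical functions, and so is subtopical.

Let $a^*=\lfloor z/N\rfloor$. The term for $a^*$ is $\varphi(a^*)\ge0$. Raising a coordinate $a_i<a_i^*$ to $a_i^*$ does not decrease a term, and a term with some $a_i\ge a_i^*+2$ is negative. Thus $F_\varphi$ takes values in $[N]$ and can be computed with at most $2^k$ evaluations of $\varphi$. If $z=Na^*$, a term with some $a_i>a_i^*$ is already negative. Hence $F_\varphi(Na)=\varphi(a)$ for all $a\in[N]^k$.

Take the network of Proposition 1 for $F_\varphi$ and multiply its constants by $N^{-t-1}$. It maps $(0,N^{-t}a)$ to $N^{-t-1}\varphi(a)$. Using these networks, minimum gates and constants, build layers $t=0,\dots,T$ in which each atom or input $Z$ has a wire of value $N^{-t}v_t(Z)$. Inputs pass from one layer to the next through a projection connective. All constants have $O_k((T+1)m)$ bits. Lemma 1 gives the program.

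The last assertion is immediate for nonrecursive programs. For attenuating ones, monotonicity and linearity of the order show that a value below $N-1$ is the value of a finite derivation tree. Values do not decrease towards the root. Repetitions of an atom on a branch can therefore be removed, leaving a tree with at most $T$ rules on each branch. ∎

Here are three instances. In each, long bodies are split by means of auxiliary atoms.

- *Accumulated similarity.* Replace $\max$ by addition, truncated at $N-1$, both in the degree of two atoms and in the inference rule. Every replacement of a constant by a similar one is then paid for separately. This gives an attenuating program of arity $2$.
- *Other linear domains.* Any qualification domain or quasi qualification domain on the chain $[N]$, with $\circ$ given by a circuit, has the attenuating connectives $d\circ\max(u,v)$.
- *Multi-adjoint programs.* Ground programs over $m$-bit truth values with efficiently computable t-norms are attenuating, after the order is reversed. Nonrecursive ones may also use any efficiently computable monotone aggregators of bounded arity.

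### 4.3 Two Limits

A *monotone real circuit* has arbitrary nondecreasing real gates of fan-in at most two. We use two published results about graphs on $n$ vertices, given by their adjacency bits.

- Pudlák [Pud97]: for a suitable $q=q(n)$, a monotone real circuit that outputs $1$ on graphs with a $q$-clique and $0$ on $(q-1)$-colourable graphs has size $2^{n^{\Omega(1)}}$.
- Tardos [Tar88]: some monotone Boolean function computable in polynomial time separates these two classes of graphs.

**Proposition 2.**

1. There are subtopical functions $[2]^k\to[2]$ with Boolean circuits of size polynomial in $k$ whose realizing ground programs all have $2^{k^{\Omega(1)}}$ symbols.
2. There are ground programs over $\mathcal W\times\mathcal W$ of size polynomial in $n$, each with a threshold for $goal$, with the following property. Any ground program over a linearly ordered qualification domain that meets some threshold for exactly the same $\{\bot,\top\}$-valued similarity relations has $2^{n^{\Omega(1)}}$ symbols.

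*Proof.* 1. Every monotone Boolean function satisfies (1). Take the function of Tardos, with $k=\binom n2$. By Lemma 1, a realizing program gives a monotone real circuit with at most cubic overhead. Apply Pudlák's bound.

2. Assign a pair of constants to each possible edge, with degree $\top$ if the edge is present and $\bot$ otherwise. Use numbers in base $2n$ with one digit for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,q\}$. A chain of $\ell=q+\binom q2$ predicates makes the following choices, with one clause for each option.

- For each $i$, choose a vertex $v_i\in\{1,\dots,n\}$. The weight has $v_i$ in all digits $(i,j)$.
- For each $i<j$, choose an ordered pair $(u,v)$ of distinct vertices, and test by a body atom that it is an edge. The weight has $n-u$ in digit $(i,j)$ and $n-v$ in digit $(j,i)$.

All other digits are zero. No carries occur when the weights are added. Their sum is the number $K$ with all digits equal to $n$ exactly when each chosen edge is $(v_i,v_j)$.

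Let $U$ exceed $K$ and all weights, and give a clause of weight $w$ the attenuation value $(w,U-w)$. The threshold $(K,\ell U-K)$ requires the sum to be both at most and at least $K$. So it is met exactly when the graph has a $q$-clique.

Over a linearly ordered domain, recurrence (2), written with the operations of that domain, is a circuit of cubic size with monotone gates. Only finitely many values occur on the inputs considered, and they embed in $\mathbb R$ preserving the order. After a final threshold gate, Pudlák's bound applies. ∎

### 4.4 Comparison to Related Approaches

1. The transformations of [CRR08, CRR14] eliminate similarity or proximity whose degrees are combined by the greatest lower bound. Languages with other combinations, such as [KS92, MOV04, JMPV15], provide them as primitives. Theorem 2 shows that, under its hypotheses, such primitives save at most a polynomial amount of program text.

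2. Networks compute the min-max functions studied by Gunawardena. The representation of topical and subtopical functions by such expressions is treated in [RS01, Gun03], and it contains the substance of Theorem 1(1). Minimum, maximum and delay are also the operations of race logic [MSS14]. We know of no earlier bound on their number in terms of unrestricted circuit size.

3. The simulation of Hrubeš and Pudlák [HP18] assumes nothing about the computability of gates. Some assumption is needed once their arbitrary unary gates are removed. Ground programs with dyadic attenuation values can be evaluated in polynomial time, whereas Rosenbloom [Ros97] showed that small monotone real circuits compute functions of exponential Boolean complexity.

4. Theorem 1 resembles Berkowitz's theorem [Ber82] that negation gives only a polynomial saving on slice functions. Signals are the usual dual-rail encoding, and the moving reference $r$ plays a role similar to his fixed input weight. Repeated folding and digit extraction are familiar from neural networks [BMM98, Tel16], and the use of a few families of separated cells goes back at least to Kolmogorov's superposition theorem [Kol57]. Those constructions have linear combinations available. Here the mean has to be constructed, and nothing can be amplified. Lemmas 4 and 5 are what allow the result to remain exact under that constraint.

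### 4.5 A Goal Solving Example

Suppose that a query needs two replacements, with costs $x_1=\mathcal R(a_1,b_1)$ and $x_2=\mathcal R(a_2,b_2)$ in $\{0,\dots,4\}$. We want to accept it when the total cost is at most $3$. The following program is Lemma 2, with the constants made nonnegative.

```
in1(a1) <-0-               in2(a2) <-0-
u1 <-0- in1(b1), in2(b2)   v1 <-2- in1(b1)   v1 <-2- in2(b2)
u2 <-0- u1, v1             v2 <-1- u1        v2 <-1- v1
u3 <-0- u2, v2             v3 <-0.5- u2      v3 <-0.5- v2
goal <-0- u3, v3
```

Some of the resulting costs are:

| $(x_1,x_2)$ | `u1, v1` | `u2, v2` | `u3, v3` | `goal` |
|---|---|---|---|---|
| (0, 1) | 1, 2 | 2, 2 | 2, 2.5 | 2.5 |
| (0, 3) | 3, 2 | 3, 3 | 3, 3.5 | 3.5 |
| (2, 2) | 2, 4 | 4, 3 | 4, 3.5 | 4 |
| (0, 4) | 4, 2 | 4, 3 | 4, 3.5 | 4 |

The cost of `goal` is always $2+(x_1+x_2)/2$. Hence $goal\,\sharp\,3.5$ is derivable exactly when $x_1+x_2\le3$. The program accepts $(0,3)$ and rejects $(2,2)$, although the built-in maximum ranks these pairs in the opposite order. For costs in $\{0,\dots,2^m\}$, the same pattern has $3m+6$ clauses.

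## 5. Conclusions

The inference rule of SQLP restricts how the cost of a goal can depend on similarity degrees: the dependence must be monotone and nonexpansive. For ground programs over $\mathcal W$ and a fixed number of degrees of finite precision, we have shown that this is the only restriction, up to an additive constant and a polynomial in the size. With a change of scale, attenuated Horn clauses also simulate nonrecursive or attenuating fuzzy programs with efficiently computable monotone connectives of bounded arity. Product domains can be exponentially more succinct than all linearly ordered ones.

Two questions remain open. Proposition 2 excludes a bound polynomial in $k$, but it does not exclude one of the form $f(k)(sm)^{O(1)}$. Also, our programs add a constant $C$ to the function that they realize, and we do not know whether polynomial size is always compatible with the least possible $C$.
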